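# Penalty Reciprocity and a Sharp Approximation Ratio for Joint Sparse Constrained Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—Joint sparse constrained canonical correlation analysis (JSCCCA) is solved in practice through a split model whose quadratic penalty $\beta$ is meant to be large. We determine what this model computes at every $\beta>0$, for $N$ samples and $m$ canonical pairs, under the restricted isometry assumption of the original work. On fixed supports the model has a closed-form solution, and it has no spurious local minimizers if one sparsity level exceeds $m$. The penalties $\beta$ and $4/(N^2\beta)$ rank all supports identically. For every $\beta$, a whitened global minimizer keeps at least $2(\sqrt2-1)\approx82.8\%$ of the optimal total correlation. This constant is sharp, and for $m\ge2$ no data-independent penalty is exact. Every closed-form solution that traps block minimization at the smaller of two reciprocal penalties also traps it at the larger one, which can have exponentially more traps. Finally, suppose that $m\ge2$, one sparsity level exceeds $m$, and the data are generic. Then, from almost every start, exact alternating minimization with sufficiently large $\beta$ never changes the supports chosen in its first iteration.**

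***Index Terms*—$\ell_{2,0}$-norm, alternating minimization, canonical correlation analysis (CCA), fault detection (FD), quadratic penalty.**

## I. Introduction

Fault detection (FD) by canonical correlation analysis (CCA) monitors a residual between correlated combinations of process inputs and outputs [2]. When many variables are uninformative, sparse versions of CCA are preferred, and these are usually based on $\ell_1$ or $\ell_{2,1}$ regularization [3]–[5]. To control the number of selected variables directly, Xiu *et al.* [1] introduced joint sparse constrained CCA (JSCCCA), which bounds the number of nonzero rows of each canonical matrix.

However, their algorithm works on a different model. It copies the canonical variates into two orthonormal matrices, ties the copies to the originals by a quadratic penalty $\beta$, and applies an alternating minimization algorithm (AMA). The two models are said to be equivalent for large $\beta$, without proof. Quadratic penalties are generally inexact, so it is natural to ask *what the penalized model selects at a finite $\beta$, and whether a large $\beta$ is the right choice*.

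Several lines of work come close to this question. Li *et al.* [6] reduced cardinality-constrained CCA with one canonical pair to subset selection, showed that it is NP-hard, and gave exact algorithms. Penalty decomposition theory [7], [8] gives stationarity as the penalty tends to infinity, and the experiments in [8] show that a large initial penalty increases the dependence on the start. A different, locally exact penalty for generalized orthogonality constraints appears in [9]. On fixed supports, the model of [1] is an orthogonal trace-sum problem, for which there are optimality certificates [10] and guarantees under small noise [11]. Merging the two copies gives Carroll's MAXVAR criterion [12], [13], which is known to agree with CCA for two views. To our knowledge, none of these works gives a guarantee for the split model at an arbitrary finite penalty.

This article gives such guarantees, with no statistical model for the data. Under the restricted isometry assumption of [1], its contributions are the following.

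1) We solve the model on fixed supports and prove that every local minimizer there is global when one sparsity level exceeds the number $m$ of canonical pairs.
2) We show that $\beta$ and $4/(N^2\beta)$ have the same whitened global minimizers, where $N$ is the sample size. We find their exact worst-case approximation ratio for every $\beta$ and $m$.
3) We show that the larger of two reciprocal penalties has all the traps of the smaller one. For $m\ge2$, one sparsity level above $m$, generic data and almost every start, a large enough penalty stops variable selection after one iteration of exact AMA.

Section II collects notation and known facts. Section III presents the models and algorithms, and Section IV analyzes them. Section V gives extremal examples, and Section VI concludes.

## II. Notations and Preliminaries

### A. Notations

We write $\langle A,B\rangle=\mathrm{Tr}(A^\top B)$, with norm $\|\cdot\|$, and $\|\cdot\|_2$ for the spectral norm. The set of nonzero rows of $A$ is $\mathrm{supp}(A)$, and its size is $\|A\|_{2,0}$. Let $\mathrm{St}=\{C\in\mathbb R^{N\times m}:C^\top C=I\}$, $\mathrm{pol}(Z)=Z(Z^\top Z)^{-1/2}$ and $\mathrm{sym}(Z)=(Z+Z^\top)/2$.

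The data are $X\in\mathbb R^{N\times p}$ and $Y\in\mathbb R^{N\times q}$. The sparsity levels satisfy $m\le s_1\le p$ and $m\le s_2\le q$. A *support pair* $(S,T)$ consists of $s_1$ column indices of $X$ and $s_2$ column indices of $Y$. The orthogonal projectors onto the spans of these columns are $P=P_S$ and $Q=Q_T$. The matrix $X_S^+C$ is supported in $S$ and satisfies $XX_S^+C=PC$, and $Y_T^+D$ is defined likewise.

The singular values $\rho_1\ge\rho_2\ge\cdots$ of $PQ$ are the canonical correlations of the selected variables. Put
$$J(S,T)=\sum_{i=1}^m\rho_i,\qquad J^*=\max_{S,T}J(S,T).$$

### B. Preliminaries

The lower restricted isometry condition of [1] is assumed throughout.

**Assumption 1:** There is $\omega>0$ such that $\|XA\|\ge\omega\|A\|$ whenever $\|A\|_{2,0}\le2s_1$, and $\|YB\|\ge\omega\|B\|$ whenever $\|B\|_{2,0}\le2s_2$.

**Definition 2:** A *principal frame* of $(S,T)$ is a pair $U,V\in\mathrm{St}$ with
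$$PU=U,\quad QV=V,\quad PV=U\Sigma,\quad QU=V\Sigma,$$
where $\Sigma=\mathrm{diag}(\rho_1,\dots,\rho_m)$. The pair $(S,T)$ is *regular* if $\rho_m>\rho_{m+1}$ and the matrices $X_S^+U$ and $Y_T^+V$ have supports exactly $S$ and $T$.

Principal frames come from a singular value decomposition (SVD) [14], and $(X_S^+U,Y_T^+V)$ solves CCA on the selected variables. If $\rho_m>\rho_{m+1}$, the frame is unique up to a common orthogonal right factor.

When $N\ge s_1+s_2$, all support pairs are regular for Lebesgue-almost all data. Indeed, for Gaussian data the $\min(s_1,s_2)$ canonical correlations have a joint density. Moreover, rotating the selected columns preserves the law of the data, so no selected row of the coefficient matrices vanishes with positive probability.

We also need two known facts about dynamics.

**Lemma 3 ([15]; [16]):** 1) Every gradient trajectory of a real-analytic function on a compact real-analytic Riemannian manifold converges to a critical point. 2) For a $C^1$ diffeomorphism of a manifold, the points whose iterates converge to a fixed point at which the differential has an eigenvalue of modulus greater than one form a null set.

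## III. Penalized JSCCCA

### A. Model Construction

JSCCCA is the problem
$$\begin{aligned}\max_{A,B}\ \ &\langle XA,YB\rangle\\ \text{s.t.}\ \ &XA,\,YB\in\mathrm{St},\quad\|A\|_{2,0}\le s_1,\quad\|B\|_{2,0}\le s_2,\end{aligned}\tag{1}$$
whose optimal value is $J^*$. Multiplying the penalized model [1, eq. (4)] by $N$ and putting $t=N\beta/2$ gives
$$\begin{aligned}\min_{A,B,C,D}\ \ &F_t=-\langle C,D\rangle+t\|XA-C\|^2+t\|YB-D\|^2\\ \text{s.t.}\ \ &C,D\in\mathrm{St},\quad\|A\|_{2,0}\le s_1,\quad\|B\|_{2,0}\le s_2.\end{aligned}\tag{2}$$
The map $t\mapsto1/t$ corresponds to $\beta\mapsto4/(N^2\beta)$. To *whiten* $(A,B)$ is to replace $A$ by $A(A^\top X^\top XA)^{-1/2}$ and $B$ by $B(B^\top Y^\top YB)^{-1/2}$.

We now describe the solutions of (2). Write $\rho_i=\cos\theta_i$ with $\theta_i\in[0,\pi/2]$, and define
$$\ell_t(\rho)=\sqrt{1+2t\rho+t^2},\qquad\Phi_t(S,T)=\sum_{i=1}^m\ell_t(\rho_i).$$
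Let $2\alpha_i$ be the argument of the complex number $t+e^{\mathrm i\theta_i}$, whose modulus is $\ell_t(\rho_i)$. Then
$$\cos2\alpha_i=\frac{t+\rho_i}{\ell_t(\rho_i)},\quad\sin2\alpha_i=\frac{\sin\theta_i}{\ell_t(\rho_i)},\quad\tan\alpha_i=\frac{\sin\theta_i}{t+\rho_i+\ell_t(\rho_i)}.\tag{3}$$

**Definition 4:** Let $(U,V)$ be a principal frame with columns $u_i,v_i$. Put $w_i=(v_i-\rho_iu_i)/\sin\theta_i$ and $z_i=(u_i-\rho_iv_i)/\sin\theta_i$, both zero if $\theta_i=0$. The associated *canonical point* $(A_t,B_t,C_t,D_t)$ is given by the columns
$$c_i=u_i\cos\alpha_i+w_i\sin\alpha_i,\qquad d_i=v_i\cos\alpha_i+z_i\sin\alpha_i,\tag{4}$$
together with $A_t=X_S^+C_t$ and $B_t=Y_T^+D_t$.

Thus $u_i$ and $v_i$ are each turned toward the other by $\alpha_i$. The spans of the pairs $(u_i,v_i)$ are mutually orthogonal, so $C_t,D_t\in\mathrm{St}$.

Since $Pw_i=0$, we have $A_t=X_S^+U\,\mathrm{diag}(\cos\alpha_i)$, and similarly for $B_t$. Whitening therefore returns exactly the CCA solution on $(S,T)$. The way a ridge penalty merely rescales principal components in [17] is a precedent for this.

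### B. Optimization Algorithm

By AMA we mean [1, Algorithm 1] with exact steps: it minimizes $F_t$ over $A$, $B$, $C$ and $D$ in turn, with the other blocks fixed. Its traps are described by the following notion.

**Definition 5:** A canonical point is *stable* if no minimization over a single block lowers $F_t$.

Theorem 6 below shows that one small SVD solves (2) on fixed supports. This suggests a variant of AMA that needs no manifold iteration.

> **Algorithm 1** (support search). Given $t$ and a support pair $(S,T)$:
> 1. Compute a canonical point from an SVD of size $s_1\times s_2$.
> 2. If minimizing over $A$ or over $B$ strictly lowers $F_t$, take a support pair containing the new supports and return to step 1.
> 3. Otherwise, output the whitened $(A_t,B_t)$.

By Theorem 6, each return to step 1 strictly increases $\Phi_t$. Algorithm 1 therefore stops at a stable point after finitely many steps.

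## IV. Theoretical Analysis

### A. Optimality Condition

**Theorem 6:** Fix $t>0$ and $(S,T)$, and restrict (2) to $\mathrm{supp}(A)\subseteq S$ and $\mathrm{supp}(B)\subseteq T$.

1) The minimum is $tm-\Phi_t(S,T)$. The minimizers are exactly the canonical points, up to a common orthogonal right factor.
2) If $\max(s_1,s_2)>m$, every local minimizer is global.

*Proof:* Put $R=2P-I$ and $R'=2Q-I$. At a local minimizer, $XA=PC$ and $YB=QD$. With these substitutions $F_t=tm-h$, where
$$h(C,D)=\langle C,D\rangle+\tfrac t2\langle C,RC\rangle+\tfrac t2\langle D,R'D\rangle.$$
At a canonical point, column $i$ contributes $\cos(\theta_i-2\alpha_i)+t\cos2\alpha_i=\ell_t(\rho_i)$, so $h=\Phi_t$.

Suppose first that $s_1>m$; the case $s_2>m$ is symmetric. Let $(C,D)$ be a local maximizer of $h$. There are symmetric multipliers $L,L'$ with
$$D+tRC=CL,\qquad C+tR'D=DL'.\tag{5}$$
For all tangent directions $(\dot C,\dot D)$,
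$$2\langle\dot C,\dot D\rangle+t\langle\dot C,R\dot C\rangle+t\langle\dot D,R'\dot D\rangle\le\langle\dot C,\dot CL\rangle+\langle\dot D,\dot DL'\rangle.\tag{6}$$

*Step 1: A bound on the multipliers.* Since $s_1>m$, there is a unit vector $w$ with $Pw=w$ and $C^\top w=0$. By (5), also $D^\top w=0$. For a unit vector $x$ and real $b$, insert $\dot C=wx^\top$ and $\dot D=bwx^\top$ into (6). Since $w^\top R'w\ge-1$,
$$(x^\top Lx-t)-2b+b^2(x^\top L'x+t)\ge0.$$
This holds for all $b$, so
$$x^\top Lx>t,\qquad(x^\top Lx-t)(x^\top L'x+t)\ge1.\tag{7}$$

*Step 2: The multipliers coincide.* By (5), the matrix $H=C^\top D$ is symmetric, $L-H=tC^\top RC$ and $L'-H=tD^\top R'D$. Taking the Gram matrices of $tRC=CL-D$ and $tR'D=DL'-C$ gives
$$(L-H)^2=(L'-H)^2=H^2+(t^2-1)I.\tag{8}$$
Hence $LH+HL=L^2+(1-t^2)I$, which is positive definite by (7). As $L\succ0$, testing on an eigenvector of $H$ shows that $H\succ0$. By (8), $L-H$ and $L'-H$ commute with $H^2$, and so with $H$.

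Consider an eigenspace of $H$ with eigenvalue $\mu\in(0,1]$. On it, the eigenvalues of $L$ and $L'$ lie in $\{\mu\pm\xi\}$, where $\xi=(\mu^2+t^2-1)^{1/2}\le t$. If $L$ had the eigenvalue $\mu-\xi$ there, (7) would give
$$1\le(\mu-\xi-t)(\mu+\xi+t)=\mu^2-(\xi+t)^2<1.$$
So $L$ equals $\mu+\xi$ on this eigenspace.

If $L'x=(\mu-\xi)x$ for a unit $x$ in the eigenspace, (7) gives $1\le\mu^2-(t-\xi)^2$. This forces $\mu=1$ and $\xi=t$. Then $x^\top D^\top R'Dx=-1$, so $QDx=0$ and $QD$ has rank less than $m\le s_2$. Hence there is a unit $w'$ with $Qw'=w'$ and $D^\top w'=0$, and Step 1 applies with the two views exchanged. At $x$ it yields $(1-2t)(1+2t)\ge1$, which is false. Thus $L=L'$.

*Step 3: Solving (5).* After a common rotation, $L=\mathrm{diag}(\lambda_i)$ with decreasing entries. By (7), $\lambda_i=\ell_t(\sigma_i)$ for some $\sigma_i\ge0$. Equations (5) become
$$D=C(L+tI)-2tPC,\qquad C=D(L+tI)-2tQD.\tag{9}$$
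Let $E=C^\top PC$. The identity $D^\top D=I$ reads $2t(LE+EL)=(L+tI)^2-I$. Hence $E$ is diagonal, with entries
$$E_{ii}=\frac{\lambda_i+t+\sigma_i}{2\lambda_i}>0.$$
Likewise $D^\top QD=E$. Therefore $U=PCE^{-1/2}$ and $V=QDE^{-1/2}$ belong to $\mathrm{St}$.

Substituting the first equation of (9) into the second gives
$$C\big((L+tI)^2-I\big)=2tPC(L+tI)+2tQD.\tag{10}$$
Applying $P$ yields $PV=U\,\mathrm{diag}(\sigma_i)$, and symmetrically $QU=V\,\mathrm{diag}(\sigma_i)$. In particular $\sigma_i\le1$. Define $\theta_i,\alpha_i,w_i$ from $\sigma_i,u_i,v_i$, so that $E_{ii}=\cos^2\alpha_i$ by (3). Applying $I-P$ to (10) gives
$$(I-P)c_i=\frac{\sin\theta_i}{2\lambda_i\cos\alpha_i}\,w_i=w_i\sin\alpha_i.$$
The same argument applies to $D$, so $(C,D)$ has the form (4).

*Step 4: The $\sigma_i$ are the largest correlations.* Otherwise, $PQP$ has a unit eigenvector $u$ orthogonal to the columns of $U$, with eigenvalue $\rho^2>\sigma_m^2$. Put $v=Qu/\rho$. By the relations in Step 3, $u$ and $v$ are orthogonal to all columns of $U$ and $V$, and hence of $C$ and $D$.

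Build $(c,d)$ from $(u,v)$ by (4), and let $e_m$ be the last coordinate vector. Taking $\dot C=ce_m^\top$ and $\dot D=de_m^\top$ in (6) gives $2\ell_t(\rho)\le2\ell_t(\sigma_m)$, a contradiction.

Every local maximizer is thus canonical up to rotation. A global maximizer exists and all canonical points have the same value, so both claims follow when $\max(s_1,s_2)>m$.

If $s_1=s_2=m$, embed $\mathbb R^N$ in $\mathbb R^{N+1}$ and add the new coordinate direction to the range of $P$. This changes neither $h$ on the old points nor $\rho_1,\dots,\rho_m$. The old canonical points, and hence all old maximizers, are then maximizers of the enlarged problem. Steps 1–4 apply to them, and the resulting frame lies in $\mathbb R^N$. ∎

The condition in part 2 cannot be dropped. Let $s_1=s_2=m=1$ and $0<\rho_1<\min(1,t)$, and apply (3) and (4) to $(u_1,-v_1)$. The result is a critical point of $h$ with the nonoptimal value $\lambda=\ell_t(-\rho_1)$. Its Hessian eigenvalues are $-2\lambda$ and $-2t(t-\rho_1)/\lambda$ within the plane, and at most $1-t-\lambda$ off it. All are negative.

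### B. Approximation Guarantee

By Theorem 6, model (2) selects the support pair that maximizes $\Phi_t$, whereas (1) maximizes $J$. To compare the two, put
$$\gamma=\frac{1+t}{\sqrt{1+t^2}}-1,\qquad\Gamma_m(t)=\frac{2+\gamma/m}{2+\gamma}.$$
Since $0<\gamma\le\sqrt2-1$, we have $\Gamma_m(t)>2(\sqrt2-1)$. This bound is approached at $t=1$ as $m\to\infty$.

**Theorem 7:** Let $t>0$.

1) We have $\Phi_t=t\,\Phi_{1/t}$. Hence $t$ and $1/t$ rank all support pairs identically and have the same whitened global minimizers.
2) Every whitened global minimizer of (2) is feasible for (1), with objective value at least $\Gamma_m(t)J^*$.
3) For each $m\ge2$ and $t$, the factor $\Gamma_m(t)<1$ cannot be increased. For $m\ge2$, two parameters select the same supports on all data only if they are equal or reciprocal.

*Proof:* Part 1 follows from Theorem 6 and the identity $\ell_t(\rho)=t\,\ell_{1/t}(\rho)$.

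For part 2, put $\kappa=2t/(1+t^2)$ and $g(\rho)=\sqrt{1+\kappa\rho}-1$. Then $\ell_t=\sqrt{1+t^2}\,(1+g)$, and on $[0,1]$,
$$0\le g\le g(1)=\gamma,\qquad\kappa\rho=2g(\rho)+g(\rho)^2.\tag{11}$$
Assume $J^*>0$. Let $G$ be the value of $\sum_ig(\rho_i)$ on an optimal pair of (1). Let $\hat G\ge G$ be its value on a pair selected by (2), and let $\hat J$ be the value of $J$ there. The whitened minimizer has objective $\hat J$. By (11) and the Cauchy–Schwarz inequality,
$$\kappa\hat J\ge2\hat G+\hat G^2/m\ge G(2+G/m),\qquad\kappa J^*\le G\big(2+\min(G,\gamma)\big).$$
The quotient $(2+G/m)/(2+\min(G,\gamma))$ is nonincreasing for $G\le\gamma$ and increasing for $G\ge\gamma$. Its minimum is therefore $\Gamma_m(t)$.

Part 3 is proved in Section V-A. ∎

This settles the equivalence asserted in [1]. Literal equivalence fails unless all $m$ selected correlations equal one, because otherwise $XA\ne C$. After whitening, every penalty is exact for $m=1$, since $\Gamma_1=1$. For $m\ge2$, no penalty is exact on all data.

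On given data, let $J'$ be the largest value of $J$ below $J^*$, if there is one. Since $\gamma\le\kappa/2\le\min(t,1/t)$, we have $\Gamma_m(t)\ge1-\frac12\min(t,1/t)$. The whitened global minimizers therefore solve (1) whenever
$$\min(t,1/t)<2(1-J'/J^*).$$
Small penalties are thus as exact as large ones. In the limit $t\to0$, (4) gives $C=D$, which is Carroll's formulation [12].

### C. Comparison of Reciprocal Penalties

Reciprocal penalties have the same best supports, but they do not have the same traps. For a fixed principal frame and another index set $S'$ of size $s_1$, put
$$\Delta_t(S')=\|P_{S'}C_t\|^2-\|P_SC_t\|^2.$$
Moving $A$ to the support $S'$ can lower $F_t$ exactly when $\Delta_t(S')>0$.

**Theorem 8:** Fix a support pair and a principal frame.

1) For $0<t\le1$ and every $S'$, we have $\Delta_{1/t}(S')\le t\,\Delta_t(S')$, and the same holds for the second view. Hence stability at $t$ implies stability at $1/t$.
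2) Fix a step size $\eta>0$. Suppose that $A_t$ can be obtained by keeping $s_1$ longest rows of $A_t-\eta X^\top(XA_t-C_t)$. Then the same is true at every $t'\ge t$.

*Proof:* Let $Z=P_{S'}-P_S$. By (4),
$$\Delta_t(S')=\sum_{i=1}^m\big(\cos^2\!\alpha_i\;u_i^\top Zu_i+\sin2\alpha_i\;u_i^\top Zw_i+\sin^2\!\alpha_i\;w_i^\top Zw_i\big).$$
Here $u_i^\top Zu_i\le0$ because $P_Su_i=u_i$, and $w_i^\top Zw_i\ge0$ because $P_Sw_i=0$.

Let $\alpha_i'$ be the angles at $1/t$. By (3), $\alpha_i'\le\alpha_i$ and $\sin2\alpha_i'=t\sin2\alpha_i$ for every $i$. Consequently,
$$\cos^2\alpha_i'\ge t\cos^2\alpha_i,\qquad\sin^2\alpha_i'=\tfrac12\sin2\alpha_i'\tan\alpha_i'\le t\sin^2\alpha_i.$$
Termwise comparison proves the inequality. By Theorem 6, the $C$- and $D$-steps never improve a canonical point, so part 1 follows.

For part 2, let $W$ have columns $w_i$. The rows in $S$ of the given matrix are those of $X_S^+U\,\mathrm{diag}(\cos\alpha_i)$. Its other rows are those of $\eta X^\top W\,\mathrm{diag}(\sin\alpha_i)$. The hypothesis says that no row of the second kind is longer than a row of the first kind. By (3), every $\alpha_i$ is nonincreasing in $t$, so this property persists. ∎

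Part 2 concerns the hard thresholding step used in [1]. It parallels the nesting of $L$-stationary points in [18], with the penalty in place of the inverse step size. Part 1 concerns exact subset selection, and its proof works because reciprocity scales all $m$ cross terms by the same factor.

### D. Loss of Variable Selection at Large Penalties

We first show that a large penalty makes every regular support pair a trap.

**Theorem 9:** Let $(S,T)$ be regular, and let $\delta$ be the smallest norm of a nonzero row of $X_S^+U$ or $Y_T^+V$. If $t\ge\sqrt m/(\omega\delta)$, the canonical point is stable.

*Proof:* Let $\bar\alpha=\max_i\alpha_i$. By (3), $\tan\bar\alpha\le1/(2t)$, so
$$\|XA_t-C_t\|\le\sqrt m\sin\bar\alpha\le\tfrac12\omega\delta\cos\bar\alpha.$$
A feasible $A'$ that is not supported in $S$ vanishes on some row in $S$. Assumption 1 then gives $\|XA'-XA_t\|\ge\omega\delta\cos\bar\alpha$. By the triangle inequality, $\|XA'-C_t\|\ge\|XA_t-C_t\|$. The second view is identical. ∎

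AMA might still change supports on its way to such a point. The next theorem rules this out for joint sparsity. The reason is that a curve of rows in $\mathbb R^m$ typically avoids the origin when $m\ge2$.

**Theorem 10:** Let $m\ge2$ and $\max(s_1,s_2)>m$, and suppose that all support pairs are regular. For almost every start $(C^0,D^0)\in\mathrm{St}\times\mathrm{St}$, there is $t_0$ such that, for every $t\ge t_0$, the iterates of AMA satisfy
$$\mathrm{supp}(A^k)=\mathrm{supp}(A^1),\qquad\mathrm{supp}(B^k)=\mathrm{supp}(B^1)\qquad\text{for all }k\ge1.$$

*Proof:* The subproblems defining $A^1$ and $B^1$ do not depend on $t$. For some support pair, they give $A^1=X_S^+C^0$ and $B^1=Y_T^+D^0$. There are finitely many support pairs, so we may fix $(S,T)$.

*Step 1: The limiting flow.* On the compact manifold
$$\mathcal N=\{(U,V)\in\mathrm{St}\times\mathrm{St}:PU=U,\ QV=V\},$$
consider $j(U,V)=\langle U,V\rangle$. Its gradient flow $\varphi_\tau$, an SVD flow of the type studied in [19], is
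$$\dot U=PV-U\,\mathrm{sym}(U^\top V),\qquad\dot V=QU-V\,\mathrm{sym}(U^\top V).\tag{12}$$
At a critical point, $PV=UH$ and $QU=VH$, with $H=U^\top V$ symmetric. The Hessian there is
$$2\langle\dot U,\dot V\rangle-\langle\dot U,\dot UH\rangle-\langle\dot V,\dot VH\rangle.$$

Suppose that the Hessian is negative semidefinite and, say, $s_1>m$. The directions $(wx^\top,0)$ with $Pw=w$ and $U^\top w=0$ show that $H\succeq0$. After diagonalizing $H$, the pair $(u,v)$ from Step 4 of Theorem 6 shows that its eigenvalues must be $\rho_1,\dots,\rho_m$. So every critical point is either a rotated principal frame, which maximizes $j$, or has a positive Hessian direction. By Lemma 3, applied to the flow and its time-one map, almost every trajectory converges to a maximizer.

Let $\mathcal Z\subset\mathcal N$ be the closed set on which a row in $S$ of $X_S^+U$, or a row in $T$ of $Y_T^+V$, vanishes. Each such condition confines the columns of $U$ or $V$ to a hyperplane of the corresponding range. It thus defines a submanifold of codimension $m$, or the empty set.

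The trajectories meeting $\mathcal Z$ fill the image of $\mathbb R\times\mathcal Z$ under the flow. This image is a null set because $m\ge2$. By regularity, no maximizer lies in $\mathcal Z$.

For a uniformly distributed start, $PC^0$ and $QD^0$ almost surely have rank $m$. By rotation invariance, $(U^0,V^0)=(\mathrm{pol}(PC^0),\mathrm{pol}(QD^0))$ is uniform on $\mathcal N$. We may therefore assume that its trajectory avoids $\mathcal Z$ and converges to a maximizer.

Choose $\zeta>0$ such that $\{j\ge J(S,T)-2\zeta\}$ misses $\mathcal Z$. Choose $\tau_0$ with $j(\varphi_{\tau_0}(U^0,V^0))>J(S,T)-\zeta$. Then
$$\mathcal K=\{\varphi_\tau(U^0,V^0):0\le\tau\le\tau_0\}\cup\{j\ge J(S,T)-2\zeta\}$$
is compact and disjoint from $\mathcal Z$.

*Step 2: AMA restricted to $(S,T)$.* Put $\varepsilon=1/(2t)$. The restricted iteration is $A^{k+1}=X_S^+C^k$, $B^{k+1}=Y_T^+D^k$ and
$$C^{k+1}=\mathrm{pol}(PC^k+\varepsilon D^k),\qquad D^{k+1}=\mathrm{pol}(QD^k+\varepsilon C^{k+1}).\tag{13}$$
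Below, the constants in $O(\cdot)$ may depend on the data and the start, but not on $k$ or $\varepsilon$. We have $(C^1,D^1)=(U^0,V^0)+O(\varepsilon)$.

If $\|(I-P)C^k\|_2\le1/2$ and $\varepsilon\le1/4$, all singular values of $PC^k+\varepsilon D^k$ exceed $1/2$. Hence $\|(I-P)C^{k+1}\|_2\le2\varepsilon\le1/2$. By induction, for small $\varepsilon$ and all $k\ge1$,
$$(I-P)C^k=O(\varepsilon),\qquad(I-Q)D^k=O(\varepsilon).$$

Let $U^k=\mathrm{pol}(PC^k)$ and $V^k=\mathrm{pol}(QD^k)$. For $k\ge1$, the Gram matrix of $PC^k$ is $I+O(\varepsilon^2)$, so $PC^k=U^k+O(\varepsilon^2)$. Expanding (13) gives
$$U^{k+1}=U^k+\varepsilon\big(PV^k-U^k\mathrm{sym}((U^k)^\top V^k)\big)+O(\varepsilon^2),$$
and the analogous formula for $V^{k+1}$. This is Euler's method for (12), with local error $O(\varepsilon^2)$. By Grönwall's inequality, $(U^k,V^k)$ is within $O(\varepsilon)$ of $\varphi_{(k-1)\varepsilon}(U^0,V^0)$ for $1\le k\le k_0=\lceil\tau_0/\varepsilon\rceil+1$.

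For $k\ge2$, both $XA^k-C^k$ and $YB^k-D^k$ are $O(\varepsilon)$. Hence
$$F_t(A^k,B^k,C^k,D^k)=-j(U^k,V^k)+O(\varepsilon).$$
The left side is nonincreasing in $k$. For small $\varepsilon$, it follows that $j(U^k,V^k)\ge J(S,T)-2\zeta$ for all $k\ge k_0$.

All iterates $(U^k,V^k)$ therefore stay within $O(\varepsilon)$ of $\mathcal K$. In particular, the selected rows of $X_S^+U^k$ and $Y_T^+V^k$ have norms at least some $\delta>0$, independent of $k$ and of small $\varepsilon$.

*Step 3: Removing the restriction.* For $k\ge1$, a feasible $A'$ that is not supported in $S$ vanishes on a row in $S$. By Assumption 1, for small $\varepsilon$,
$$\|XA'-C^k\|\ge\omega\delta-O(\varepsilon)>\|(I-P)C^k\|.$$
So $X_S^+C^k$ is the unique unrestricted minimizer, and likewise for $B$. By induction, AMA coincides with (13).

Finally, $X_S^+C^k$ is $X_S^+U^k$ times an invertible matrix for every $k\ge0$, so its support is exactly $S$. The same holds for $T$. ∎

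## V. Exactly Solvable Examples

### A. Sharpness of the Approximation Ratio

This example proves part 3 of Theorem 7. Let $s=s_1\ge m\ge2$ and $0<r<1/m$. Take orthonormal vectors
$$y_0,\dots,y_m,\quad f_1,\dots,f_m,\quad n_1,\dots,n_s,$$
and let $\bar n$ be the mean of the $n_j$. Set $Y=[y_0,\dots,y_m]$ and $s_2=m+1$. Let $X$ have the columns
$$x_i=ry_i+\sqrt{1-r^2}\,f_i\quad(i\le m),\qquad x_j'=\frac rs\,y_0+n_j-\bar n\quad(j\le s).$$
Both matrices have full column rank, so Assumption 1 holds.

The columns $x'_j$ sum to $ry_0$. Selecting all of them gives the correlations $(1,0,\dots,0)$. On the other hand, if a coefficient vector $a$ has a zero entry, then
$$\Big\|\sum_ja_j(n_j-\bar n)\Big\|^2=\|a\|^2-\frac{(\sum_ja_j)^2}{s}\ge\frac{(\sum_ja_j)^2}{s(s-1)}.$$
So any proper subset of the $x_j'$ has correlation less than $r$ with $y_0$.

Every other support thus has all its correlations at most $r$. The supports containing $x_1,\dots,x_m$ attain $(r,\dots,r)$. Since $mr<1$, we have $J^*=1$.

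Model (2) strictly prefers $(r,\dots,r)$ to $(1,0,\dots,0)$ exactly when $mg(r)>\gamma$. By (11), this means $mr>\Gamma_m(t)$. Letting $mr$ decrease to $\Gamma_m(t)$ proves sharpness.

Moreover, $\Gamma_m$ is strictly decreasing in $\kappa=2t/(1+t^2)$. If $t'\notin\{t,1/t\}$, then $\Gamma_m(t)\ne\Gamma_m(t')$, and a value of $mr$ between them makes the two parameters select different supports. ∎

**Table I. The exact worst-case ratio $\Gamma_m(t)$, rounded**

| $t$ | $m=1$ | $m=2$ | $m=5$ | $m\to\infty$ |
|---|---|---|---|---|
| $1$ | 1 | 0.914 | 0.863 | 0.828 |
| $1/2$ or $2$ | 1 | 0.927 | 0.883 | 0.854 |
| $1/10$ or $10$ | 1 | 0.977 | 0.964 | 0.955 |

### B. One Trap Versus Exponentially Many

**Proposition 11:** For each $t\in(0,1)$, there is $n\ge2$ with the following property. For every $k\ge1$, there are data with $m=q=s_2=1$, $p=(n+1)k$ and $s_1=nk$ on which only the optimal support is stable at $t$, while all $\binom pk\ge(n+1)^k$ supports are stable at $1/t$.

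*Proof:* Put $M=2+t+1/t$, so that $2+2t<M<2+2/t$. Choose $n\ge2$ with
$$1+(1+2t)\sqrt{n/(n-1)}<M.$$
Let $X^\top X=I$ and $Y=Xa$. Here $a$ is a unit vector with $nk$ entries equal to $Mb$ and $k$ entries equal to $b>0$. Every support has correlation $\rho=\|a_S\|<1$, and
$$\rho^2\ge\frac{(n-1)M^2+1}{nM^2+1}>\frac{n-1}{n}.$$

By (4), the entries of $X^\top C_t$ are $a_i\cos\alpha/\rho$ in $S$ and $a_j\sin\alpha/\sin\theta$ outside $S$. The $A$-step keeps the $s_1$ largest entries. By (3), $S$ is therefore stable exactly when
$$\frac{\max_{j\notin S}a_j}{\min_{i\in S}a_i}\le\nu_t:=\frac{t+\rho+\ell_t(\rho)}{\rho}.$$
The left side is $1/M$ on the optimal support and $M$ on all others. From $t+\rho\le\ell_t(\rho)\le1+t$ we obtain
$$2+2t\le\nu_t\le1+\frac{1+2t}{\rho}.$$
These bounds hold for every positive parameter, so $1<\nu_t<M<\nu_{1/t}$. ∎

For instance, $t=1/2$ permits $n=2$. Algorithm 1 with $t=1/2$ then reaches the optimal correlation, about $0.988$, from every support. With $t=2$ it never moves, and the correlation can remain at about $0.716$. Yet the two models rank all supports identically.

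### C. Discussion

For FD, whitening and a common rotation turn any minimizer in Theorem 6 into a pair whose training residual $XA-YB\Sigma$ has Gram matrix exactly $I-\Sigma^2$. Here $\Sigma$ contains the correlations of the *selected* variables. For regular pairs, a detector built in this way depends on $\beta$ only through the supports.

The results have three limitations. First, Theorem 7 concerns global minimizers, and finding them remains NP-hard in general [6]. Second, Theorem 8 compares traps and says nothing about the running time of AMA. Third, Theorem 10 concerns exact block steps and has a start-dependent threshold, and its almost-everywhere conclusion need not cover the particular CCA initialization in [1]. We make no claim about the experiments reported there.

## VI. Conclusion

Under restricted isometry, penalized JSCCCA maximizes $\sum_i(1+2t\rho_i+t^2)^{1/2}$ over supports, where $t=N\beta/2$. This criterion is unchanged, up to scale, by $t\mapsto1/t$, and its maximizers lose less than $17.2\%$ of the optimal total correlation. Any $\beta>2/N$ can therefore be replaced by $4/(N^2\beta)$ without changing the whitened global minimizers and without creating a new stable point.

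Two questions remain open here. One is whether a comparable guarantee holds with unequal penalties on the two views, or with more views. The other is how the threshold in Theorem 10 grows with the dimensions for random data.
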